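# Sharp measurement thresholds for superfast convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superfast methods converge faster than the order of their oracle suggests. For example, the $n^2$ entries of the Hessian are enough for the rate $k^{-5}$. In this paper, we find how much information such rates require. We consider randomized methods that work in $k$ rounds and, in each round, evaluate exactly up to $(n+1)^w$ *arbitrary linear functionals* of a convex objective on $\mathbb R^n$. Let $w\ge1$, and let $s$ be the smallest even integer greater than $w$. Assume that the objective has a minimizer in the unit ball, a bounded Hessian near this ball, and a Lipschitz continuous derivative of some order $p\ge s$. If $n$ exceeds a fixed power of $k$, then the optimal rate is $k^{-(3s-2)/2}$, up to a logarithmic factor when $\lfloor w\rfloor$ is even and at least four. Thus, its exponent changes only at $n^2,n^4,n^6,\dots$ measurements. The new part is the lower bound. It holds for convex polynomials of degree $s$, against all methods with at most $n^s/\mathrm{poly}(k)$ measurements per round.

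## 1 Introduction

**Motivation.** For convex functions with Lipschitz continuous $p$th derivative, methods of order $p$ cannot converge faster than $k^{-(3p+1)/2}$ in high dimension [2, 10, 14]. Nesterov [15, 16] discovered that the order of a method can be lower than the order of smoothness it exploits. Second-order methods reach the third-order rate $k^{-5}$, up to logarithms [13, 17], and the same gain of one order is available for every even order [1].

The concluding section of [15] asks how far lower-order methods can be pushed, and suggests that the complexity scale should have at least two coordinates. One of them is smoothness. If the other is the order $q$ of the oracle, the answer was recently given by Dorn [8]: the rate stops improving at $k^{-(3s-2)/2}$, where $s$ is the smallest even integer greater than $q$.

However, the order of the oracle is only a proxy for its cost. We prefer the Hessian to the fourth derivative because it has $n^2$ entries instead of $n^4$, and a given budget can be spent in many other ways. We can sketch a high-order tensor, compute $n^{3/2}$ Hessians at different points, or integrate the objective against suitable kernels. Since convexity already saves one power of $n$, it is reasonable to hope that a better choice of information saves more. Can we improve on $k^{-2}$ with $n^{1.9}$ numbers per iteration? Can we improve on $k^{-5}$ with $n^{3.9}$?

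In this paper, we settle these questions for all linear information. A method may choose any $(n+1)^w$ linear functionals of the objective in each round. For functions with Lipschitz continuous derivative of sufficiently high order, and in dimension $n\ge\mathrm{poly}(k)$, we obtain the following scale (the last two lines are up to logarithms).

| Exponent of the budget | Optimal rate |
|---|---|
| $1\le w<2$ | $k^{-2}$ |
| $2\le w<4$ | $k^{-5}$ |
| $4\le w<6$ | $k^{-8}$ |
| $2j\le w<2j+2$ | $k^{-(3j+2)}$ |

The superfast methods of even order are located at the left ends of these intervals. Hence, they use the smallest possible power of $n$. The upper bounds follow from known methods, and our contribution is the lower bound. Since it holds in polynomial dimension, it also excludes better exponents obtained at the price of polylogarithmic factors in $n$.

The closest earlier result is Theorem 1.3 in [8]. It treats the oracle of order $q$ with $o(n)$ calls per round, as $n\to\infty$ at fixed accuracy. A polynomial bound on the dimension is given there for sequential Hessian queries. For comparison, our bound allows $n^{2-\beta}$ Hessians, $n^{3-\beta}$ gradients, or $n^{4-\beta}$ arbitrary measurements per round before the rate $k^{-5}$ can be improved, for any fixed $\beta>0$. These three exponents are sharp. For quadratic functions, randomized lower bounds for matrix-vector products can be found in [4, 5]. General linear measurements are a classical model of information [19]. With $n^{2-\beta}$ of them per round, Kacham and Woodruff [12] proved that low-rank matrix recovery needs $\Omega(\log n/\log\log n)$ rounds.

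Our hard functions of degree $s\ge4$ are the chain functions of [2, 14], perturbed by a Gaussian tensor. Gaussian perturbations are used for hiding directions in [8, 12, 18], and truncation of the likelihood is used in [18]. The difficulty is that convexity forces the perturbation to be much smaller than the chain. The usual estimates then allow the information about the hidden directions to grow by a factor $\mathrm{poly}(k)$ in each round, so they stop working after $O(\log n)$ rounds. We show that only a small part of this information is useful for choosing the next measurements. This part is controlled by the information about a weak noisy copy of a hidden direction, which is of higher order.

In Section 2, we describe the model and state the lower bound. In Section 3, we prove it for quadratic functions. In Section 4, we collect some properties of Gaussian vectors. They are used in Section 5 for polynomials of higher degree. In Section 6, we justify the table above. The last section discusses the remaining questions.

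**Notation and generalities.** We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices and tensors, and $\|\cdot\|$ for the operator norm of matrices and multilinear forms. The singular values of an operator $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\dots$. The space of symmetric tensors in $(\mathbb R^n)^{\otimes s}$ is $\mathrm{Sym}^s$. The orthogonal projector onto a subspace $V$ is $P_V$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s$ and may change from line to line.

We use the following standard facts [3]. Let $g\sim N(0,\frac{\sigma^2}{n}I)$. If $F$ is $1$-Lipschitz and $\mathbb P(g\in\mathcal A)\ge\frac12$, then
$$\mathbb P\big(F(g)>\mathbb EF(g)+r\big)\le e^{-nr^2/2\sigma^2},\qquad \mathbb P\big(\operatorname{dist}(g,\mathcal A)>r\big)\le e^{-nr^2/2\sigma^2}.\tag{1}$$
For locally Lipschitz $F$, we have the Poincaré inequality
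$$\operatorname{Var}F(g)\le\tfrac{\sigma^2}{n}\,\mathbb E|\nabla F(g)|^2.\tag{2}$$
The next property follows by induction from the independence of orthogonal Gaussian components.

**(G)** Suppose that we observe projections of a standard Gaussian vector onto a sequence of subspaces, each determined by the previous observations. Given the observations, the component orthogonal to all these subspaces is standard Gaussian in their orthogonal complement.

Denote by $I(\cdot\,;\cdot)$ the mutual information and by $\mathrm{KL}$ the relative entropy. For any event $B$,
$$\mathbb P(B)\ln\tfrac1{\mathbb Q(B)}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2.\tag{3}$$
Let $\mu\in\mathbb R^m$ be a bounded random vector, independent of a standard Gaussian vector $W$. Then
$$I(\mu;\mu+W)\le\tfrac m2\ln\big(1+\tfrac1m\mathbb E|\mu|^2\big)\le\tfrac12\big(m\,\mathbb E|\mu|^2\big)^{1/2},\tag{4}$$
$$\mathrm{KL}\big(\operatorname{law}(\mu+W)\,\|\,\operatorname{law}(W)\big)=\tfrac12\int_0^1\mathbb E\,\big|\mathbb E[\mu\mid\sqrt u\,\mu+W]\big|^2du.\tag{5}$$
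Inequality (4) is the capacity bound for the Gaussian channel [6]. The left-hand side of (5) equals $\frac12\mathbb E|\mu|^2-I(\mu;\mu+W)$, so (5) is the formula of Guo, Shamai and Verdú [11].

## 2 Methods with linear measurements

Consider the problem
$$f^*=\min_{x\in\mathbb R^n}f(x).$$
A *measurement* is any linear functional of $f$. The value or a partial derivative of $f$ at some point is one measurement. A call of the oracle of order $q$, which returns all derivatives of orders $0,\dots,q$ at one point, consists of $\binom{n+q}{q}\le(n+1)^q$ measurements.

In each round, a *method* chooses a list of measurements and receives their exact values. The list depends on a random seed and on the answers from the previous rounds. After $k$ rounds, the method returns a point $\hat x$. Its computations and memory are not restricted. Its decision rules are measurable, and they are defined and respect the budget for all possible answers.

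Denote by $\mathcal P_s$ the set of convex polynomials of degree $s$ on $\mathbb R^n$ that have a minimizer in the unit ball and satisfy
$$\|D^jf(x)\|\le1,\qquad |x|\le5,\quad 2\le j\le s.$$

**Theorem 1.** *For every even $s\ge2$, there exist $c_s>0$ and $C_s\ge1$ with the following property. Let $k\ge1$ and $n\ge(2k)^{C_s}$. For any randomized method with $k$ rounds and at most $n^s/(2k)^{C_s}$ measurements per round, there exists $f\in\mathcal P_s$ such that, with probability at least $\frac34$,*
$$f(\hat x)-f^*\ge c_s\,k^{-(3s-2)/2}.\tag{6}$$

Note that a polynomial of degree $s$ is determined by $\binom{n+s}{s}$ values, taken in a single round. By Theorem 1, with $n^{s-\beta}$ measurements per round, where $\beta\in(0,1]$ is fixed, we need $n^{\Omega(1)}$ rounds just to minimize it with inverse polynomial accuracy.

In the proof, we draw $f$ from a distribution that does not depend on the method. We show that, for every deterministic method, with probability at least $\frac34$ both $f\in\mathcal P_s$ and (6) hold. The theorem follows by averaging over the seed. Therefore, all methods in Sections 3–5 are deterministic.

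## 3 Quadratic functions

For quadratic functions, we prove a more precise statement: the linear rate of the conjugate gradient method cannot be improved. Let us fix $\kappa\ge9$ and define
$$\xi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in[\tfrac12,1),\qquad\delta=\frac4{\kappa-1}\le\tfrac12 .$$
Note that $\xi+\xi^{-1}=2+\delta$. Let $d=\lfloor n/2\rfloor$, and let $E_0,E_1$ be orthogonal $d$-dimensional coordinate subspaces of $\mathbb R^n$. Take a $d\times d$ matrix $G$ with independent $N(0,1/d)$ entries and a fixed unit vector $u_0\in E_0$. Define
$$W=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad A=(2+\delta)I-W,\qquad f(x)=\tfrac12\langle Ax,x\rangle-\langle u_0,x\rangle.\tag{7}$$
For odd $n$, we add to $W$ a zero row and a zero column.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k\ge 1$, $\Lambda=\kappa\xi^{-k}$ and $n\ge\Lambda^C$. Apply to function (7) a method with $k$ rounds and at most $n^2\Lambda^{-C}$ measurements per round. Then, with probability at least $\frac34$, we have $\frac\delta2I\preceq A\preceq5I$, the condition number of $A$ is at most $1.01\kappa$, and the minimizer $x^*$ satisfies*
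$$|x^*|\le1.2\,\nu,\qquad|\hat x-x^*|\ge0.8\,\xi^{k+1}\nu,\tag{8}$$
*where $\nu>0$ depends only on $\kappa$ and $k$.*

*Proof.* We construct an almost optimal point whose tail is orthogonal to $\hat x$. Put $\gamma=\delta\xi^{2k+2}/1000$, and let $N$ be the smallest integer with $\xi^N\le\gamma$. Then $N>k$, and both $N$ and $1/\gamma$ are bounded by a fixed power of $\Lambda$. Hence, for large $C$, the dimension and the total number $K$ of measurements satisfy
$$d\ge100N^2/\gamma^2,\qquad K\le\gamma^2d^2/(2N).\tag{9}$$

Up to a known constant, each measurement is the inner product of $G$ with some matrix. Let us define by induction unit vectors $u_t\in E_{t\bmod2}$, spaces of matrices $\mathcal K_t$, and subspaces $U_t\subset\mathbb R^n$, for $t\le N$. We start from $\mathcal K_0=\{0\}$ and $U_0=\{0\}$.

The space $\mathcal K_t$ is spanned by $\mathcal K_{t-1}$, the matrices measured in round $t$ (if $t\le k$), and the $d$ matrices representing the entries of $Wu_{t-1}$. Denote by $\mathcal G_t$ the history of all these observations up to step $t$. Consider the quadratic form
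$$Q_t(u)=\sum_{i=1}^d|P_{\mathcal K_t}(u\otimes e_i)|^2,\qquad u\in E_{t\bmod 2},$$
with $e_i\otimes u$ in place of $u\otimes e_i$ for odd $t$. Its trace is $\dim\mathcal K_t\le K+Nd$. Let $H_t$ be the span of its eigenvectors with eigenvalues above $\gamma d$. Put
$$U_t=U_{t-1}+\operatorname{span}(u_{t-1})+H_t .$$
For $t=k+1$, we also add to $U_t$ the components of $\hat x$ in $E_0$ and $E_1$. Finally, define
$$\beta_tu_t=(I-P_{U_t})Wu_{t-1},\qquad\beta_t\ge0.$$
If $\beta_t=0$, take any unit vector of $E_{t\bmod2}$ orthogonal to $U_t$. Since $U_t$ is a sum of subspaces of $E_0$ and $E_1$, indeed $u_t\in E_{t\bmod 2}$. The spaces $\mathcal K_t$ and $U_t$ are determined by $\mathcal G_{t-1}$. By (9),
$$\dim U_t+1\le N+3+N\frac{K+Nd}{\gamma d}\le\gamma d .$$

The vectors $u_t$ are orthonormal, $Wu_{t-1}\in U_{t+1}$, and $\langle Wu_t,u_t\rangle=0$. Therefore, the matrix $(\langle Wu_i,u_j\rangle)$ is tridiagonal, with zero diagonal and off-diagonal entries $\beta_t$. Moreover, $\langle\hat x,u_t\rangle=0$ for $t>k$.

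By (G), given $\mathcal G_{t-1}$, the vector $Wu_{t-1}$ is Gaussian. Its covariance is at most $\frac1dI$ and has trace $1-Q_{t-1}(u_{t-1})/d\ge1-\gamma$. Whatever its mean is, we get
$$\mathbb E[\beta_t^2\mid\mathcal G_{t-1}]\ge1-\gamma-\tfrac1d\dim U_t .$$
By (2), the conditional variance of $\beta_t$ is at most $1/d$. Hence, its conditional mean is at least $1-2\gamma$, and $\mathbb P(\beta_t<1-3\gamma)\le1/(d\gamma^2)$.

Consider also the usual Lanczos vectors $u'_t$ of $W$, started from $u'_0=u_0$:
$$Wu'_t=\beta'_tu'_{t-1}+\beta'_{t+1}u'_{t+1},\qquad\beta_0'=0.$$
The variable $d(\beta'_t)^2$ has the $\chi^2$ distribution with $d-\lfloor t/2\rfloor$ degrees of freedom [9]. Thus, $\mathbb P(|\beta'_t-1|>3\gamma)\le1/(d\gamma^2)$ for $1\le t\le N+1$. Also, $\mathbb P(\|G\|>2+\gamma)\le e^{-d\gamma^2/2}$ (see [7]). By (9), with probability at least $\frac34$ none of these exceptional events occurs. Assume this from now on. Then the spectrum of $A$ lies in $[\delta-\gamma,4+\delta+\gamma]$, which proves the claims on $A$.

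Define
$$y=\sum_{t=0}^N\xi^{t+1}u_t,\qquad y'=\sum_{t=0}^N\xi^{t+1}u'_t,\qquad\nu=|y|=|y'|\ge\xi .$$
Since $\xi+\xi^{-1}=2+\delta$, we have $|Ay'-u_0|\le2\xi^{N+1}+6\gamma\nu\le8\gamma\nu$. Therefore,
$$f(y')-f^*\le64\gamma^2\nu^2/\delta\le\gamma\nu^2 .$$
At the same time,
$$f(y)-f(y')=\sum_{t=1}^N(\beta'_t-\beta_t)\xi^{2t+1}\le6\gamma\nu^2 .$$
By strong convexity, $|y-x^*|^2\le28\gamma\nu^2/\delta\le(0.17\,\xi^{k+1}\nu)^2$. On the other hand,
$$|\hat x-y|^2\ge\sum_{t=k+1}^N\xi^{2t+2}\ge(\xi^{2k+2}-\gamma^2)\nu^2\ge(0.99\,\xi^{k+1}\nu)^2 .$$
These two bounds imply (8). ∎

*Proof of Theorem 1 for $s=2$.* Choose $\kappa=9k^2$. Then $\xi^{k+1}\ge c$ and $\Lambda\le Ck^2$. On the event of Theorem 2,
$$f(\hat x)-f^*\ge\tfrac\delta4|\hat x-x^*|^2\ge c\nu^2k^{-2},$$
and the function $f(2\nu x)/(20\nu^2)$ belongs to $\mathcal P_2$. This scaling is not random, so a method for the scaled function is also a method for $f$. ∎

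## 4 Hidden vectors

In this section and the next one, $s\ge4$ is even. We start from a standard change of measure.

**Lemma 1.** *Let $X$ be a random element, and let $W_1,\dots,W_t$ be independent standard Gaussian vectors, independent of $X$. Consider the observations*
$$Y_i=\mu_i+P_iW_i,\qquad i=1,\dots,t,$$
*where the orthogonal projector $P_i$ is determined by $Y_{<i}$, and the drift $\mu_i\in\operatorname{range}P_i$ is determined by $(X,Y_{<i})$. Let $\mathbb Q$ be the law of $(X,Y)$ in the same experiment with zero drifts. If $\sum_i|\mu_i|^2\le hn$ identically, then the law of $(X,Y)$ has a density $L$ with respect to $\mathbb Q$, and $\mathbb E_{\mathbb Q}L^2\le e^{hn}$.*

*Proof.* We have $L=\exp\sum_i(\langle\mu_i,Y_i\rangle-\frac12|\mu_i|^2)$. Hence, $L^2$ does not exceed $e^{hn}$ times the density corresponding to the drifts $2\mu_i$. ∎

Let $\psi\sim N(0,\frac{\sigma^2}nI)$ in $\mathbb R^n$, with $\sigma^2\in\{1,2\}$. We say that $\psi$ is *$h$-hidden* from data $Y$ if the law of $(\psi,Y)$ has a density $L$ with respect to a law $\mathbb Q$ such that:

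- under $\mathbb Q$, the vector $\psi$ has the same distribution and is independent of $Y$;
- $\mathbb E_{\mathbb Q}L^2\le e^{hn}$.

In this case, $\mathbb P(B)^2\le e^{hn}\mathbb Q(B)$ for any event $B$. The second moment of a density does not increase when we discard some variables, or append a variable generated from $Y$ with independent randomness.

**Lemma 2.** *Let $\psi$ be $h$-hidden from $Y$.*

*(a) If a closed set $\mathcal A(Y)$ has measure at least $\frac12$ under $N(0,\frac{\sigma^2}nI)$, then*
$$\mathbb P\big(\operatorname{dist}(\psi,\mathcal A(Y))>4\sqrt h\big)\le e^{-hn}.$$

*(b) For any event $\Omega$ on which $|\psi|\le4$, and any $1\le l\le s$,*
$$\mathbb E\,\big|\mathbb E[\mathbf 1_\Omega\,\psi^{\otimes l}\mid Y]\big|^2\le C\big(h^l+n^{-1/2}+e^{-hn}\big).$$

*Proof.* By (1), the event in (a) has $\mathbb Q$-probability at most $e^{-4hn}$. This proves (a). Applying (a) to two half-spaces, we see that for any vector $v$ determined by the data,
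$$\mathbb P\big(|\langle\psi,v\rangle|>4\sqrt h\,|v|\big)\le2e^{-hn}.\tag{10}$$

Let $(\psi',\mathbf 1_{\Omega'})$ be a conditionally independent copy of $(\psi,\mathbf 1_\Omega)$ given $Y$. The left-hand side in (b) equals $\mathbb E\,\mathbf 1_\Omega\mathbf 1_{\Omega'}\langle\psi,\psi'\rangle^l$. Define
$$\Gamma=\mathbb E[\mathbf 1_{|\psi|\le4}\,\psi\psi^T\mid Y],\qquad\mathcal A=\{g:\langle\Gamma g,g\rangle\le64/n\}.$$
Since $\operatorname{tr}\Gamma\le16$, the set $\mathcal A$ has Gaussian measure at least $\frac12$. Write $\psi=g+v$, where $g$ is the projection of $\psi$ onto $\mathcal A$. By conditional independence,
$$\mathbb E\,\mathbf 1_{|\psi'|\le4}\langle g,\psi'\rangle^2=\mathbb E\langle\Gamma g,g\rangle\le64/n.\tag{11}$$
The vector $\psi'$ is $h$-hidden from $(Y,\psi)$. Thus, by (a) and (10), we have $|\langle v,\psi'\rangle|\le16h$ outside an event of probability $3e^{-hn}$. On $\Omega\cap\Omega'$, we always have $|\langle\psi,\psi'\rangle|\le16$. Hence, on $\Omega\cap\Omega'$ and outside the exceptional event,
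$$|\langle\psi,\psi'\rangle|^l\le C\big(h^l+|\langle g,\psi'\rangle|\big).$$
It remains to take expectations and use (11). ∎

The next statement concerns a fixed subspace $V\subset\mathrm{Sym}^s$. It shows that, near a typical Gaussian point, the projection of $\psi^{\otimes s}$ onto $V$ is controlled by a single quadratic form of small trace. For $x\in\mathbb R^n$, define the operator
$$A_{V,x}\,v=P_V\big(x^{\otimes(s-1)}\otimes v\big),\qquad v\in\mathbb R^n .$$
Since $V$ consists of symmetric tensors, the order of the factors under $P_V$ is irrelevant.

**Lemma 3.** *There is a constant $C_0$, depending only on $s$, with the following property. Let $0<h\le\frac1{16}$, $n\ge h^{-4}$, $m=\lfloor h^3n\rfloor$, $\sigma^2\in\{1,2\}$, and $\dim V\le h^4n^s$. Then there exist a matrix $\Sigma\succeq0$ with*
$$\|\Sigma\|\le C_0,\qquad\operatorname{tr}\Sigma\le C_0h^4n,\tag{12}$$
*and a closed set $\mathcal A$ of measure at least $\frac12$ under $N(0,\frac{\sigma^2}nI)$, such that any $\psi$ with $\operatorname{dist}(\psi,\mathcal A)\le4\sqrt h$ satisfies*
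$$|\psi|\le4,\qquad\sigma_{m+1}^2(A_{V,\psi})\le C_0h,\qquad|P_V\psi^{\otimes s}|^2\le C_0\big(\langle\Sigma\psi,\psi\rangle+h^2\big).\tag{13}$$

*Proof.* Denote $\rho=h^4\ge1/n$ and $A_x=A_{V,x}$. Let $g\sim N(0,\frac{\sigma^2}nI)$. The component of $g^{\otimes r}$ of Hermite degree $r$ has covariance $r!(\sigma^2/n)^rP_{\mathrm{Sym}^r}$. The remaining component has mean square norm
$$\sigma^{2r}\Big[\prod_{i=0}^{r-1}\big(1+\tfrac{2i}n\big)-\prod_{i=0}^{r-1}\big(1+\tfrac in\big)\Big]\le\frac Cn,\qquad r\le s .$$
Using this for $r=s$ and $r=s-1$, we obtain
$$\mathbb E|P_Vg^{\otimes s}|^2\le C\Big(\frac{\dim V}{n^s}+\frac1n\Big)\le C\rho,\qquad\mathbb E|A_g|^2\le C\Big(\frac{\dim V}{n^{s-1}}+1\Big)\le C\rho n.\tag{14}$$
Define $\Sigma=\mathbb E\,A_g^*A_g$. Since $\|A_g\|\le|g|^{s-1}$, it satisfies (12).

Let us bound the fluctuations of $A_g^*A_g$. By Bessel's inequality,
$$\sum_j\big|(\partial_jA_g)^*A_g\big|^2=(s-1)^2\sum_{i}\sum_{j,l}\big\langle A_ge_i,\;g^{\otimes(s-2)}\otimes e_j\otimes e_l\big\rangle^2\le(s-1)^2|g|^{2s-4}|A_g|^2 .$$
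The expectation of the right-hand side is at most $C\rho n$. Indeed, for $|g|\le3$ we use (14). For $|g|>3$, the bound $|A_g|^2\le n|g|^{2s-2}$ and (1) give a contribution of at most $C$. Applying (2) to each entry, we get
$$\mathbb E|A_g^*A_g-\Sigma|^2\le C\rho .$$

Let $\mathcal A$ be the set of points $g$ satisfying
$$|g|\le3,\quad|P_Vg^{\otimes s}|^2\le C\rho,\quad|A_g|^2\le C\rho n,\quad|A_g^*A_g-\Sigma|^2\le C\rho,\quad\langle\Sigma g,g\rangle\le C\rho .$$
By Markov's inequality, for large $C$ its complement has measure at most $\frac29+\frac14<\frac12$.

Now let $\psi=g+v$, with $g\in\mathcal A$ and $|v|\le4\sqrt h\le1$. Then $|\psi|\le4$, and
$$\sigma_{m+1}(A_\psi)\le\frac{|A_g|}{\sqrt{m+1}}+\|A_\psi-A_g\|\le C\sqrt h .$$
Finally, $|P_V\psi^{\otimes s}|\le|P_Vg^{\otimes s}|+s|A_gv|+C|v|^2$, where
$$|A_gv|^2\le\langle\Sigma v,v\rangle+C\sqrt\rho\,|v|^2\le2\langle\Sigma\psi,\psi\rangle+Ch^3 .$$
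This gives the last inequality in (13). ∎

## 5 Polynomials of higher degree

Let $N=2k+3$ and $\lambda\ge1$. Take independent vectors $\theta_1,\dots,\theta_N\sim N(0,\frac1nI)$ and an independent standard Gaussian tensor $W\in(\mathbb R^n)^{\otimes s}$. Define
$$\varphi_j=\theta_j-\theta_{j+1},\qquad S=\sum_{j=1}^{N-1}\varphi_j^{\otimes s},\qquad a=\lambda\sqrt n,\qquad T=aS+W.\tag{15}$$
Let us show that $k$ rounds of measurements of $T$ cannot reach the end of this chain.

**Theorem 3.** *There is a constant $c_0>0$, depending only on $s$, with the following property. Let $M=\lambda^2N^3$, $0<h\le c_0(MN^2)^{-4}$, and $n\ge h^{-4}$. Let $V_1,\dots,V_{k+1}$ be mutually orthogonal subspaces of $\mathrm{Sym}^s$ of dimension at most $h^4n^s$, where $V_t$ is determined by $\theta_1$ and $P_{V_1}T,\dots,P_{V_{t-1}}T$. Then, with probability at least $0.9$,*
$$|P_{V_t}\theta_N^{\otimes s}|^2\le h,\qquad t=1,\dots,k+1 .$$

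*Proof.* Denote $P_t=P_{V_t}$ and $m=\lfloor h^3n\rfloor$. By (G), applied conditionally on the $\theta_j$, we may assume that the answer in round $t$ is $P_t(aS+W_t)$, where the $W_t$ are independent copies of $W$.

We call a subspace $V$ *light at* a vector $\psi$ if
$$|\psi|\le4,\qquad\sigma_{m+1}^2(A_{V,\psi})\le C_0h,\qquad|P_V\psi^{\otimes s}|^2\le h/M.\tag{16}$$
We call it *$J$-light* if it is light at all vectors of the family
$$\Psi_J=\{\theta_j:J\le j\le N\}\cup\{\varphi_j:J\le j<N\}.$$
Round $t$ is *good* if $V_t$ is $(2t+1)$-light. We will prove that, for $0\le t\le k$,
$$\mathbb P(\text{rounds }1,\dots,t\text{ are good, and round }t+1\text{ is not})\le CNMh^{1/4}.\tag{17}$$
For small $c_0$, the sum of these probabilities is at most $0.1$. Since $\theta_N\in\Psi_{2t+1}$ for all $t\le k+1$, this proves the theorem.

**Step 1. Truncation.** Fix $t$ and put $J=2t+1\le N-2$. From now on, we condition on $\theta_1,\dots,\theta_J$. All bounds will be uniform in these vectors. Define
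$$S'=\sum_{j=J}^{N-1}\varphi_j^{\otimes s}-\theta_J^{\otimes s}.$$
The tensor $S-S'$ is now fixed. Consider a modified run of the method, in which the answer in round $i\le t$ is $aP_i(S-S')+Y_i$, where
$$Y_i=\mu_i+P_iW_i,\qquad\mu_i=a\,\mathbf 1_{\Omega_i}P_iS',\qquad\Omega_i=\{V_i\text{ is }J\text{-light}\}.$$
If rounds $1,\dots,t$ of the true run are good, then both runs produce the same $V_1,\dots,V_{t+1}$. The family $\Psi_{J+2}$ has at most $2N$ members. Therefore, it is enough to prove that, in the modified run, for each $\psi\in\Psi_{J+2}$,
$$\mathbb P(V_{t+1}\text{ is not light at }\psi)\le CMh^{1/4}.\tag{18}$$

The tensor $S'$ has at most $N$ terms. Hence, by (16), we have identically
$$\sum_{i\le t}|\mu_i|^2\le t\,a^2N^2h/M\le hn.\tag{19}$$
By Lemma 1, $\psi$ is $h$-hidden from $Y=(Y_1,\dots,Y_t)$. Apply Lemma 3 to $V_{t+1}$. The resulting $\Sigma$ and $\mathcal A$ are determined by $Y$. By Lemma 2(a), inequalities (13) hold with probability at least $1-e^{-hn}$. It remains to bound $\langle\Sigma\psi,\psi\rangle$.

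**Step 2. Information about a noisy copy.** Put $\tau=h^{1/4}$ and
$$z=\tau\,\mathbf 1_{|\psi|\le4}\,\psi+\zeta,$$
where $\zeta\sim N(0,\frac1nI)$ is independent of everything else. The method does not see $z$. Let us prove that
$$I(z;Y)\le CMh^2n.\tag{20}$$

Let $V_i''\subset V_i$ be the span of the $m$ leading left singular vectors of $A_{V_i,\theta_J}$, or its range if the rank is smaller. Let $V_i'$ be the orthogonal complement of $V_i''$ in $V_i$. Both are determined by $Y_{<i}$. We mark the corresponding projectors and components by primes. By the chain rule,
$$I(z;Y)=\sum_{i\le t}\big[I(z;Y_i'\mid Y_{<i})+I(z;Y_i''\mid Y_{<i},Y_i')\big].$$
By data processing, (4) and (19), the second term in the brackets is at most $\frac12\sqrt{mhn}\le h^2n$.

For the first term, we compare the conditional law of $Y_i'$ given $(z,Y_{<i})$ with the standard Gaussian law on $V_i'$. By (5),
$$I(z;Y_i'\mid Y_{<i})\le\frac12\int_0^1\mathbb E\big|\mathbb E[\mu_i'\mid Z_u]\big|^2du,\qquad Z_u=\big(z,\;Y_{<i},\;\sqrt u\,\mu_i'+P_i'W_i\big).\tag{21}$$
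Expanding $\varphi_J^{\otimes s}$, we get
$$P_i'S'=-s\,P_i'A_{V_i,\theta_J}\theta_{J+1}+\sum_{l=2}^s(-1)^l\binom slP_i'\big(\theta_J^{\otimes(s-l)}\otimes\theta_{J+1}^{\otimes l}\big)+\sum_{j>J}P_i'\varphi_j^{\otimes s}.$$
The event $\Omega_i$ implies $|\theta_J|\le4$ and $\|P_i'A_{V_i,\theta_J}\|^2\le C_0h$. These two conditions are determined by $Y_{<i}$, and if one of them fails, then $\mu_i=0$. Thus, writing $\mathbb E_u[\,\cdot\,]=\mathbb E[\mathbf 1_{\Omega_i}\,\cdot\mid Z_u]$, we have
$$\big|\mathbb E[\mu_i'\mid Z_u]\big|\le Ca\Big(\sqrt h\,\big|\mathbb E_u\theta_{J+1}\big|+\sum_{l=2}^s\big|\mathbb E_u\theta_{J+1}^{\otimes l}\big|+\sum_{j>J}\big|\mathbb E_u\varphi_j^{\otimes s}\big|\Big).\tag{22}$$

We use Lemma 1 in two ways.

- Include $z$ in $X$. Since $\psi\in\Psi_{J+2}$, the vector $z$ is independent of $\theta_{J+1}$. Hence, $\theta_{J+1}$ is $h$-hidden from $Z_u$.
- Treat $\sqrt n\,z$ as one more observation, with squared drift at most $16\tau^2n$. Hence, each $\varphi_j$ with $j>J$ is $17\sqrt h$-hidden from $Z_u$.

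Note that $n^{-1/2}+e^{-hn}\le2h^2$. Since $s\ge4$, we also have $(17\sqrt h)^s\le Ch^2$. By Lemma 2(b), each term in the parentheses in (22) has mean square at most $Ch^2$. So, the right-hand side of (21) is at most $Ca^2N^2h^2$. Summing over $i\le t\le N$, we obtain (20).

**Step 3. The quadratic form.** Put $r=h^{7/8}$ and $B=\{|\Sigma^{1/2}z|>r\}$. Note that
$$|\Sigma^{1/2}z|\le|\Sigma^{1/2}\psi|+|\Sigma^{1/2}\zeta| .$$
If $(\psi,\zeta)$ were independent of $Y$, then by (12) both terms would have conditional mean at most $Ch^2\le r/4$. In view of (1), the probability of $B$ under the product of the laws of $z$ and $Y$ is therefore at most $2e^{-cnr^2}$. Since $nr^2\ge h^{-9/4}$ is large, inequalities (3) and (20) give
$$\mathbb P(B)\le\frac{CMh^2n}{nr^2}=CMh^{1/4}.$$
The vector $\zeta$ is independent of $Y$. Hence, $\mathbb P(|\Sigma^{1/2}\zeta|>r)\le C_0h^4/r^2\le Ch^2$.

Suppose that neither of these events occurs and (13) holds. Then $\tau|\Sigma^{1/2}\psi|\le2r$, that is, $\langle\Sigma\psi,\psi\rangle\le4h^{5/4}$. Consequently,
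$$|P_{t+1}\psi^{\otimes s}|^2\le5C_0h^{5/4}\le h/M,$$
provided that $c_0$ is small. Thus, $V_{t+1}$ is light at $\psi$. This proves (18), and hence (17). ∎

*Proof of Theorem 1 for $s\ge4$.* Define
$$\Delta=2^{-s}N^{1-s},\qquad\eta=\frac{\Delta}{3(2N)^{s/2}},\qquad R=3\sqrt N .$$
By the usual net argument, $\|W\|\le C_1\sqrt n$ with probability at least $0.99$, where $C_1\ge1$ depends only on $s$. Choose in (15) $\lambda=sC_1/\eta$, and consider the polynomial
$$f(x)=(1-\langle\theta_1,x\rangle)^s+\tfrac1a\langle T,x^{\otimes s}\rangle+\eta|x|^s.\tag{23}$$
Let $h$ be the largest number allowed by Theorem 3 and by the condition $Nh\le(2R)^{-2s}$. Then $1/h$ is bounded by a fixed power of $2k$. We choose $C_s$ so that $(2k)^{C_s}\ge h^{-4}$.

The Gram matrix of $\theta_1,\dots,\theta_N$ differs from the identity by at most $2N^2/n$ in mean square Frobenius norm. For large $C_s$, its spectrum lies in $[\frac12,2]$ with probability at least $0.99$. Assume that this event and the bound for $\|W\|$ both hold.

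We can write
$$f(x)=(1-\langle\theta_1,x\rangle)^s+\sum_{j<N}\langle\varphi_j,x\rangle^s+\omega(x),\qquad\omega(x)=\tfrac1a\langle W,x^{\otimes s}\rangle+\eta|x|^s .$$
Since $\|W\|/a\le\eta/s$, we have
$$\nabla^2\omega(x)\succeq\big(s\eta-(s-1)\eta\big)|x|^{s-2}I\succeq0,\qquad\tfrac12\eta|x|^s\le\omega(x)\le\tfrac32\eta|x|^s .$$
Thus, $f$ is convex and coercive. There exists a point $x^\circ$ with $|x^\circ|^2\le2N$ and $\langle\theta_j,x^\circ\rangle=1$ for all $j$. Hence, $f^*\le\omega(x^\circ)\le\Delta/2$.

By Jensen's inequality,
$$f(x)\ge N^{1-s}(1-\langle\theta_N,x\rangle)^s+\tfrac12\eta|x|^s .$$
Therefore,
$$f(x)<\Delta\quad\Longrightarrow\quad|x|\le R,\quad\langle\theta_N,x\rangle>\tfrac12.\tag{24}$$
In particular, the minimizer has norm at most $R$. Further,
$$\sum_j\langle\varphi_j,x\rangle^s\le\Big(\sum_j\langle\varphi_j,x\rangle^2\Big)^{s/2}\le(8|x|^2)^{s/2}.$$
So, $\|D^jf(x)\|\le C(1+|x|)^{s-j}$ for $j\le s$. For a suitable constant $C_2$, the function $f(Rx)/(C_2R^s)$ belongs to $\mathcal P_s$.

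Let us give $\theta_1$ to the method for free. Then, up to a known term, any measurement of (23) is the inner product of $T$ with a symmetric tensor. After orthogonalization against the previous rounds, the measurements define subspaces $V_1,\dots,V_k$ as in Theorem 3. We define $V_{k+1}$ in the same way from the single tensor $\hat x^{\otimes s}$. Then $\hat x^{\otimes s}\in V_1\oplus\dots\oplus V_{k+1}$. With probability at least $0.9$,
$$\langle\theta_N,\hat x\rangle^{2s}\le|\hat x|^{2s}\sum_{t\le k+1}|P_{V_t}\theta_N^{\otimes s}|^2\le\Big(\frac{|\hat x|}{2R}\Big)^{2s}.$$
By (24), this implies $f(\hat x)\ge\Delta$.

Thus, with probability at least $0.88$, the scaled function belongs to $\mathcal P_s$, and the error of the method on it is at least
$$\frac{\Delta}{2C_2R^s}\ge c\,k^{-(3s-2)/2}.\qquad∎$$

## 6 The complexity scale

For $p\ge2$, denote by $\mathcal F_p$ the class of convex $p$ times continuously differentiable functions on $\mathbb R^n$ such that:

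- $f$ has a minimizer in the unit ball;
- $\|\nabla^2f(x)\|\le1$ for $|x|\le5$;
- $D^pf$ is Lipschitz continuous with constant one.

We need the following upper bound. It is Theorem 1.3 in [8], with both normalized constants equal to $1/\varepsilon$.

**Proposition 1** ([8]). *Let $q\ge1$, let $s$ be the smallest even integer greater than $q$, and let $p\ge s$ and $0<\varepsilon<\frac12$. There is a deterministic method that finds an $\varepsilon$-solution for any $f\in\mathcal F_p$ in at most $C_{p,q}\,\varepsilon^{-2/(3s-2)}\ell_q(\varepsilon)$ calls of the oracle of order $q$. Here $\ell_q(\varepsilon)=\ln(2+1/\varepsilon)$ for even $q\ge4$, and $\ell_q(\varepsilon)=1$ otherwise.*

Let us check that the derivatives in this method can be replaced by finite differences.

**Lemma 4.** *Let $0\le r\le q<p$. Suppose that a deterministic method reaches accuracy $\varepsilon/2$ on $\mathcal F_p$ in $k$ calls of the oracle of order $q$. Then a deterministic method reaches accuracy $\varepsilon$ on $\mathcal F_p$ in $k+1$ rounds, with at most $(n+1)^{q-r}$ calls of the oracle of order $r$ per round.*

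*Proof.* We spend one round on computing $f(0)$, and assume that $f$ belongs to $\mathcal C=\{f\in\mathcal F_p:f(0)=0\}$. On this set, all derivatives up to order $p$ are locally uniformly bounded. By the Arzelà–Ascoli theorem, $\mathcal C$ is a compact metric space under locally uniform convergence of these derivatives.

Denote by $\mathcal J_xf$ the answer of the oracle of order $q$ at $x$. Interpolate $D^rf$ by a polynomial of degree $q-r$ at the nodes $x+t\alpha$, where $\alpha\in\mathbb Z_+^n$ and $\sum_i\alpha_i\le q-r$. As $t\to0$, this recovers $\mathcal J_xf$ uniformly on $\mathcal C$. So, in one round we can compute $\mathcal J_xf$ with any prescribed precision.

Let us prove the following claim by induction on $k$. If $k$ exact calls give accuracy $\varepsilon/2$ on a compact set $\mathcal D\subset\mathcal C$, then $k$ rounds give accuracy $\varepsilon$ on a neighborhood of $\mathcal D$ in $\mathcal C$. For $k=0$, this follows from continuity of $f(\hat x)-f^*$ in $f$.

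Let $k\ge1$, and let $x$ be the first query. For each $y\in\mathcal J_x\mathcal D$, the induction hypothesis provides a neighborhood $\mathcal N_y$ of the set $\{f\in\mathcal D:\mathcal J_xf=y\}$. By compactness, there exists $\rho_y>0$ such that
$$\operatorname{dist}(f,\mathcal D)<\rho_y,\quad|\mathcal J_xf-y|<2\rho_y\quad\Longrightarrow\quad f\in\mathcal N_y .$$
Finitely many open balls $B(y,\rho_y)$ cover $\mathcal J_x\mathcal D$. They also cover its $2\rho$-neighborhood, for some $\rho>0$ smaller than all their radii.

Let $\operatorname{dist}(f,\mathcal D)<\rho$ and $\operatorname{dist}(\mathcal J_xf,\mathcal J_x\mathcal D)<\rho$. Compute $\mathcal J_xf$ with error less than $\rho$. The result lies in one of the balls $B(y,\rho_y)$. Then $f\in\mathcal N_y$, and we continue with the method for $\mathcal N_y$. This proves the claim. It remains to take $\mathcal D=\mathcal C$. ∎

Denote by $\mathcal R_{p,w}(\varepsilon,n)$ the smallest number of rounds in which a randomized method, with at most $(n+1)^w$ measurements per round, finds an $\varepsilon$-solution for every $f\in\mathcal F_p$ with probability at least $\frac12$.

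**Theorem 4.** *Let $w\ge1$ be real, $s=2\lfloor w/2\rfloor+2$, and $p\ge s$. There exist $c,C,\varepsilon_0>0$, depending only on $p$ and $w$, such that for $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-C}$,*
$$c\,\varepsilon^{-2/(3s-2)}\le\mathcal R_{p,w}(\varepsilon,n)\le C\,\varepsilon^{-2/(3s-2)}\,\ell_{\lfloor w\rfloor}(\varepsilon).$$
*The upper bound holds for all $n$. For any integer $r\in[0,w]$, it is attained by a deterministic method with at most $(n+1)^{w-r}$ calls of the oracle of order $r$ per round.*

*Proof.* The upper bound follows from Proposition 1 and Lemma 4 with $q=\lfloor w\rfloor$.

For the lower bound, note that $\mathcal P_s\subset\mathcal F_p$. Let $k$ be the largest integer with $c_sk^{-(3s-2)/2}>\varepsilon$. Since $s>w$, for large $C$ the condition $n\ge\varepsilon^{-C}$ implies
$$n\ge(2k)^{C_s},\qquad(n+1)^w\le n^s/(2k)^{C_s}.$$
By Theorem 1, $k$ rounds are not enough. ∎

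For example, take $r=1$ and a parallel gradient method with $(n+1)^u$ processors, applied to $\mathcal F_p$ with $p\ge6$. In the dimensions covered by Theorem 4, the optimal number of rounds is:

- of order $\varepsilon^{-1/2}$ for $0\le u<1$;
- of order $\varepsilon^{-1/5}$ for $1\le u<3$;
- of order $\varepsilon^{-1/8}$, up to a logarithm, for $3\le u<5$.

## 7 Conclusion

We have shown that, for sufficiently smooth convex functions in high dimension, the second coordinate of the complexity scale proposed in [15] can be taken to be the number of linear measurements per round. Function values are as useful as arbitrary linear functionals. A budget of $(n+1)^w$ measurements gives the same exponent as one call of the oracle of order $\lfloor w\rfloor$. In particular, the power of $n$ saved by the superfast methods is all that can be saved.

Several questions remain open. Our exponents $C_s$ are large, and we did not try to optimize them. It would be interesting to know whether the lower bound persists up to $c\,n^s$ measurements in total, and what happens when the dimension is comparable with the number of rounds. Our hard functions also contain a dense random tensor. Hence, the bounds do not apply to objectives with a known sparse or low-rank structure, for which cheaper superfast methods may exist.
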